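# Sharp Sample Size Requirements for Surrogate-Based Promising Area Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Hu (2018) proved almost sure local convergence of surrogate-based promising area search with $N_k=\Theta(k^t)$ samples at iteration $k$ and averaging radius $r_k=\Theta(k^{-p/d})$, where $0<p<t$. They conjectured that a constant $N_k$ would suffice. We determine how far these requirements can be lowered for Lipschitz objectives, bounded noise, and deterministic parameters with $r_k\to0$ and $r_{k+1}=O(r_k)$. Their uniform Lipschitz hypothesis on the surrogates, which noisy data can violate, is replaced by a weaker limit on undershoot that can always be enforced. Whenever the margin of the promising area is smaller than the diameter of the domain, we construct an explicit objective on which the algorithm almost surely fails to converge if $N_kr_k^d=O(\ln(1/r_k))$. With suitable state-dependent noise, this holds however past observations are weighted. Conversely, $N_kr_k^d/\ln(1/r_k)\to\infty$ suffices if past observations are not discounted and the radii satisfy a mild summability condition. In this setting, $p<t$ is necessary and sufficient, and no constant sample size guarantees convergence, but arbitrarily slow growth can.

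**Keywords:** promising area search • shrinking ball methods • sample size • nonconvergence

## 1. Introduction

Random search methods for continuous simulation optimization must divide their budget between visiting new solutions and estimating the performance of old ones. The shrinking ball method of Baumert and Smith (2002) does both at once. It simulates each solution a single time and averages the observations that fall in a small ball around it. Andradóttir and Prudius (2010), Kiatsupaibul et al. (2018), and Zhang and Hu (2022) give convergent algorithms of this kind that need only one observation per iteration. In these algorithms, every part of the feasible region continues to be sampled.

Local methods give up that property. COMPASS (Hong and Nelson 2006) samples a discrete problem only in the Voronoi cell of the best visited solution. Surrogate-based promising area search (SPAS), due to Fan and Hu (2018), carries the idea to continuous problems. It interpolates shrinking ball estimates by a surrogate model and samples from the Voronoi cell of the model's minimizer, enlarged by a margin $\delta$.

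The convergence theorem for SPAS requires a polynomially growing sample size $N_k$, and it gives vanishing weight to all observations from earlier iterations. Fan and Hu close with two questions about these restrictions. They conjecture that $N_k$ can be constant, reasoning that the promising areas should eventually share a set of positive volume. They also ask whether a martingale argument can remove the discounting of past observations.

In this paper, we answer both questions for interpolating surrogates whose undershoot is limited (Assumption A3 below). The objective is Lipschitz, the noise is bounded, and the parameters are deterministic, with radii $r_k\to0$ satisfying $r_{k+1}=O(r_k)$. Discounting can indeed be removed. One would then expect the total sample size $n_k=N_1+\dots+N_k$ to determine how fast the balls may shrink, as it does under global sampling. We show that the relevant quantity is instead the size of a *single* batch, as soon as $\delta$ is smaller than the diameter of the domain. In dimension $d$, the results are as follows.

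- If $N_kr_k^d=O(\ln(1/r_k))$, then SPAS fails with probability one on an explicit problem with state-dependent noise, for any weighting of the past (Theorem 2). For $d\ge2$, the objective has only one local minimizer. Failure also occurs with i.i.d. additive noise when there is no discounting and $n_kr_k^{d+2}/\ln n_k\to\infty$.
- If $N_kr_k^d/\ln(1/r_k)\to\infty$, then SPAS without discounting converges, provided that some power of the distinct radii is summable (Theorem 1).
- For $N_k=\Theta(k^t)$ and $r_k=\Theta(k^{-p/d})$, convergence on all problems holds exactly when $p<t$, whatever the weights (Corollary 1). Under global sampling without discounting, $p<t+1$ suffices.

The counterexample exploits the rim of the promising area. The objective has a sequence of narrow, flat wells, and averaging hides each well until the radius is comparable to its width. A convergent search must therefore advance in jumps that are much longer than $r_k$. Each jump uncovers ground, at distance about $\delta$, where nothing has ever been simulated. The first estimates there rest on one batch, and infinitely many of them are low enough to pull the search away.

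Conditions that compare a sample count per ball with a logarithm are classical for kernel estimates from independent data (see Einmahl and Mason 2005). The new point is that the search forces such a condition on one batch although all data are retained. Nonconvergence results for other methods include those of Yarotsky (2013) for expected improvement and Huang and Zhang (2026) for probabilistic direct search. Minimax bounds, such as those of Du and Hong (2026), concern the total budget and do not restrict the sample size per iteration. We know of no published necessary condition of the present kind for SPAS.

Section 2 describes the algorithm. Section 3 gives the sufficient conditions, Section 4 gives the counterexamples, and Section 5 discusses what remains open.

## 2. Surrogate-Based Promising Area Search

The problem is
$$\min_{x\in\mathbb X}\ H(x)=\mathbb E[h(x)],\tag{1}$$
where $\mathbb X\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$. A simulation at $x$ returns $h(x)=H(x)+\xi(x)$. We write $\mathcal M$ for the set of local minimizers of (1) and $B(x,r)$ for the open Euclidean ball in $\mathbb R^d$. The average of a function $f$ over a finite set $F$ is denoted by $\operatorname{avg}(f;F)$.

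### 2.1. Algorithm Description

The parameters are a margin $\delta>0$ and deterministic sequences of sample sizes $N_k\ge1$, radii $r_k>0$, and weights $\alpha_k\in[0,1]$. Start from $V_0=\varnothing$ and $P_0=\mathbb X$, and repeat the following steps for $k=1,2,\dots$.

*Step* 1. Draw a set $\Lambda_k$ of $N_k$ independent uniform points from $P_{k-1}$ and simulate each once. Put $V_k=V_{k-1}\cup\Lambda_k$. For $v\in V_k$, compute
$$\tilde H_k(v)=\alpha_k\operatorname{avg}\big(h;V_k\cap B(v,r_k)\big)+(1-\alpha_k)\operatorname{avg}\big(h;\Lambda_k\cap B(v,r_k)\big).\tag{2}$$

*Step* 2. Fit a surrogate $S_k$ that equals $\tilde H_k$ on $V_k$.

*Step* 3. Choose a minimizer $x_k^*$ of $S_k$ on $P_{k-1}$, and put
$$P_k=\Big\{y\in\mathbb X:\ \Big\langle y-x_k^*,\frac{v-x_k^*}{\|v-x_k^*\|}\Big\rangle\le\delta+\frac{\|v-x_k^*\|}{2}\ \text{ for all }v\in V_k\setminus\{x_k^*\}\Big\}.\tag{3}$$

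Equation (3) is the promising area of Fan and Hu, written with half-spaces. It is convex and contains every point of $\mathbb X$ within distance $\delta$ of $x_k^*$.

We call the two averages in (2) the *pooled* and the *fresh* average. If $\Lambda_k\cap B(v,r_k)$ is empty, a case that the original description leaves open, we use the pooled average in both places. Fan and Hu require $\alpha_k\to0$. The choice $\alpha_k\equiv1$ means that there is no discounting.

## 3. Local Convergence of SPAS

Let $\mathcal F_k$ be generated by the points and observations of the first $k$ iterations, and assume that $x_k^*$ is $\mathcal F_k$-measurable. We use the following assumptions.

**Assumption 1 (A1).** *$H$ is Lipschitz on $\mathbb X$ with constant $L_1$.*

**Assumption 2 (A2).** *Given $\mathcal F_{k-1}$ and $\Lambda_k$, the variables $\xi(y)$, $y\in\Lambda_k$, are independent and have mean zero. Their absolute values are at most a constant $\mathcal B>0$.*

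**Assumption 3 (A3).** *The interpolant $S_k$ attains its minimum on $P_{k-1}$. There is a constant $L_2$ such that, for all $k$ and all $x\in P_{k-1}$,*
$$S_k(x)\ge\min\big\{\tilde H_k(v):v\in V_k,\ \|v-x\|\le\operatorname{dist}(x,V_k)+r_k/4\big\}-L_2\operatorname{dist}(x,V_k).\tag{4}$$

**Assumption 4 (A4).** *$r_k\to0$ and $r_{k+1}=O(r_k)$.*

Assumptions A1 and A2 are those of Fan and Hu. Assumption A4 holds for any radii that decrease to zero, and its second part is used only in Section 4.

In place of A3, Fan and Hu assume that all $S_k$ are $L_2$-Lipschitz with probability one (w.p.1). This implies (4), by comparing $x$ with its nearest sampled point. However, it also restricts the data. For example, take $N_1=3$, $r_1<\min\{D,1/L_1\}$, and noise $\pm1$. For each small $\eta>0$, there is positive probability that two points within $\eta$ of each other have noise $-1$, while the third has noise $+1$ and lies in the ball of only one of them. The two estimates then differ by at least $1/3$, so no interpolant has a deterministic Lipschitz bound.

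We therefore read the conjecture with A3, which can be met for every data set. Nearest neighbor interpolation satisfies it if ties go to the lower estimate. So does any continuous interpolant, including a radial basis function model, after it is clipped from below at the right side of (4).

We use only one consequence of A3. Put $s_k=\operatorname{dist}(x_k^*,V_k)$. Applying (4) at $x_k^*$ gives a point $v_k\in V_k$ with
$$\|v_k-x_k^*\|\le s_k+r_k/4,\qquad \tilde H_k(v_k)\le\min_{v\in V_k\cap P_{k-1}}\tilde H_k(v)+L_2s_k.\tag{5}$$
Hence our results also cover the variant that has no surrogate and selects the best sampled point in $P_{k-1}$.

The analysis starts with a geometric fact, which is a scale-uniform form of the volume estimate in the proof of Lemma 1 of Fan and Hu.

**Lemma 1.** *There are constants $c_0\in(0,1]$ and $c_1,\omega>0$, depending only on $\mathbb X$ and $\delta$, with the following property. For all $k\ge0$, $x\in P_k$, and $0<s\le D$, the set $P_k\cap B(x,s)$ contains a ball of radius $c_0s$. In particular, $\operatorname{Vol}(P_k\cap B(x,s))\ge c_1s^d$ and $\operatorname{Vol}(P_k)\ge\omega$.*

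**Proof.** Let $\mathbb X$ contain a ball of radius $a$. The homothety with center $x_k^*$ and ratio $\min\{1,\delta/D\}$ maps $\mathbb X$ into $P_k$. So $P_k$ contains a ball of radius $a\min\{1,\delta/D\}$, as does $P_0$. Now apply to this ball the homothety with center $x$ and ratio $s/D$. □

The next bound controls the pooled noise at all sampled points and at all times, without a union bound over iterations. It uses the method of mixtures (Robbins 1970). An integral over all possible centers decreases in expectation by enough to pay for the centers that the algorithm adds. Martingale control of shrinking ball errors goes back to Kiatsupaibul et al. (2018).

**Proposition 1.** *Assume A2. For $0<r\le D$, $0<\epsilon\le\mathcal B$, and $m>0$, the probability that some $k$ and some $v\in V_k$ satisfy*
$$|V_k\cap B(v,r)|\ge m\quad\text{and}\quad\big|\operatorname{avg}(\xi;V_k\cap B(v,r))\big|\ge\epsilon$$
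*is at most*
$$\frac{32\mathcal B^2\operatorname{Vol}(\mathbb X)}{c_1\epsilon^2r^d}\exp\Big(-\frac{\epsilon^2m}{4\mathcal B^2}\Big).\tag{6}$$

**Proof.** Put $\lambda=\epsilon/(2\mathcal B^2)$, $\gamma=e^{-\epsilon^2/(8\mathcal B^2)}$, and $M=1/((1-\gamma)c_1r^d)$. Define
$$Z_k(x)=\prod_{y\in V_k\cap B(x,r)}e^{\lambda(\xi(y)-\epsilon/2)},\qquad \Phi_k=\sum_{v\in V_k}Z_k(v)+M\int_{\mathbb X}Z_k(x)\,dx.$$
Given $\mathcal F_{k-1}$ and $\Lambda_k$, the new factors are independent, and each has mean at most $\gamma$ by Hoeffding's lemma (Hoeffding 1963). Let
$$u(x)=(1-\gamma)\frac{\operatorname{Vol}(P_{k-1}\cap B(x,r))}{\operatorname{Vol}(P_{k-1})}.$$
Averaging over $\Lambda_k$ gives
$$\mathbb E[Z_k(x)\mid\mathcal F_{k-1}]\le Z_{k-1}(x)(1-u(x))^{N_k}\tag{7}$$
for fixed $x$, and also for $x\in V_{k-1}$.

For a new center, condition on its location and bound the mean of its own factor by one. Lemma 1 gives $1/\operatorname{Vol}(P_{k-1})\le Mu(x)$ on $P_{k-1}$, so
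$$\begin{aligned}\mathbb E\Big[\sum_{v\in\Lambda_k}Z_k(v)\,\Big|\,\mathcal F_{k-1}\Big]&\le\frac{N_k}{\operatorname{Vol}(P_{k-1})}\int_{P_{k-1}}Z_{k-1}(1-u)^{N_k-1}\,dx\\&\le M\int_{\mathbb X}Z_{k-1}\,N_ku(1-u)^{N_k-1}\,dx.\end{aligned}\tag{8}$$
Because $(1-u)^N+Nu(1-u)^{N-1}\le1$, inequalities (7) and (8) show that $\Phi_k$ is a nonnegative supermartingale. It starts at $\Phi_0=M\operatorname{Vol}(\mathbb X)$.

If a ball centered in $V_k$ holds at least $m$ points with average noise at least $\epsilon$, then $\Phi_k\ge e^{\epsilon^2m/(4\mathcal B^2)}$. Apply the maximal inequality $\mathbb P(\sup_k\Phi_k\ge z)\le\Phi_0/z$ and the bound $1-\gamma\ge\epsilon^2/(16\mathcal B^2)$. Repeating the argument for $-\xi$ gives (6). □

To pass from accurate estimates to convergence, we use a level-crossing argument familiar from stochastic approximation (see Benaïm 1999).

**Lemma 2.** *Let $H$ be continuous. Suppose that points $x_k\in\mathbb X$ satisfy $H(x_k)\le\inf_{\mathbb X\cap B(x_{k-1},\delta)}H+\epsilon_k$, where $\epsilon_k\to0$. Then $\operatorname{dist}(x_k,\mathcal M)\to0$.*

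**Proof.** The function $g(x)=H(x)-\inf_{\mathbb X\cap B(x,\delta)}H$ is nonnegative and lower semicontinuous. Its zero set $\mathcal Z$ is a compact subset of $\mathcal M$. Two points of $\mathcal Z$ at distance less than $\delta$ have the same objective value, so $H(\mathcal Z)$ is finite. The hypothesis reads
$$H(x_k)\le H(x_{k-1})-g(x_{k-1})+\epsilon_k.\tag{9}$$

Let $a\notin H(\mathcal Z)$. By compactness, there is $\eta>0$ such that $g\ge\eta$ wherever $|H-a|\le\eta$. Once $\epsilon_k\le\eta$, (9) shows that $H(x_{k-1})\le a$ implies $H(x_k)\le a$. Thus no such $a$ lies strictly between the lower and upper limits of $H(x_k)$, and $H(x_k)$ converges. By (9), $g(x_k)\to0$, so every limit point lies in $\mathcal Z$. □

We can now state the sufficient conditions. Let $R=\{r_k:k\ge1\}$ be the set of *distinct* radii.

**Theorem 1.** *Assume A1–A3 and $r_k\to0$. Then $\operatorname{dist}(x_k^*,\mathcal M)\to0$ w.p.1 under each of the following conditions:*

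(i) *$N_kr_k^d/\ln n_k\to\infty$, with arbitrary weights;*

(ii) *$N_kr_k^d/\ln(1/r_k)\to\infty$, $\alpha_k\to1$, and $\sum_{r\in R}r^a<\infty$ for some $a>0$;*

(iii) *$\delta\ge D$, $n_kr_k^d/\ln n_k\to\infty$, and $\alpha_k\to1$.*

Part (i) contains the theorem of Fan and Hu. The summability in (ii) holds for polynomially decreasing radii, and for any radii that are reciprocals of integers. Part (iii) is essentially the known result for global sampling (Andradóttir and Prudius 2010) and is included for comparison.

**Proof.** Call a cell of the grid with side $c_0r/(8\sqrt d)$ an *$r$-cube*. There are $O(r^{-d})$ such cubes in $\mathbb X$. For large $k$ and every $x\in P_{k-1}$, Lemma 1 shows that $P_{k-1}\cap B(x,r_k/4)$ contains an $r_k$-cube.

By Chernoff's bound, there is $c>0$ with the following property. Given $\mathcal F_{k-1}$, an $r_k$-cube contained in $P_{k-1}$ receives fewer than $cN_kr_k^d$ points of $\Lambda_k$ with probability at most $e^{-cN_kr_k^d/4}$.

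We claim that there are numbers $m_k>0$ for which the following hold w.p.1.

- (C1) For large $k$, every $r_k$-cube contained in $P_{k-1}$ holds at least $m_k$ points of $V_k$.
- (C2) The pooled noise average tends to zero, uniformly over those $v\in V_k$ with $|V_k\cap B(v,r_k)|\ge m_k$.

In case (i), take $m_k=cN_kr_k^d$. We have $k\le n_k$, and $r_k^{-d}\le n_k$ for large $k$. Also $\sum_kn_ke^{-bm_k}<\infty$ for every $b>0$. The Chernoff bound and Proposition 1 therefore give (C1) and (C2) by the Borel–Cantelli lemma. In fact, (C1) holds with $\Lambda_k$ in place of $V_k$. So does (C2), for the fresh average: condition on $\mathcal F_{k-1}$ and $\Lambda_k$, and apply Hoeffding's inequality at each of the $n_k$ centers.

In case (ii), put $m(r)=c\min\{N_kr^d:r_k=r\}$ and $m_k=m(r_k)$. Then $m(r)/\ln(1/r)\to\infty$ as $r\to0$ in $R$, so
$$\sum_{r\in R}r^{-d}e^{-bm(r)}<\infty\quad\text{for every }b>0.$$
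For each $r\in R$ and each $r$-cube, apply the Chernoff bound only at the first iteration $k$, if there is one, at which $r_k=r$ and the cube lies in $P_{k-1}$. Whether $k$ is that iteration is determined by $\mathcal F_{k-1}$. Points are never discarded, so summing over cubes and over $R$ gives (C1). Summing (6) over $R$ gives (C2).

In case (iii), $P_k=\mathbb X$ for all $k$. The argument for the pooled average in case (i) then applies to the independent sample $V_k$, with $m_k=cn_kr_k^d$. In cases (ii) and (iii), the noise in the second term of (2) contributes at most $(1-\alpha_k)\mathcal B\to0$.

Now let $k$ be large. If $v\in V_k$ is within $r_k/2$ of $P_{k-1}$, then $B(v,r_k)$ contains an $r_k$-cube that lies in $P_{k-1}$. By A1 and the claims above, $\tilde H_k(v)-H(v)\to0$ uniformly over such $v$. Moreover, each point of $P_{k-1}$ is within $r_k/4$ of $V_k\cap P_{k-1}$. Hence $s_k\le r_k/4$ and $\|v_k-x_k^*\|\le r_k/2$. It follows from (5) that $H(x_k^*)\le\min_{P_{k-1}}H+o(1)$, and Lemma 2 completes the proof. □

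## 4. Counterexamples

Throughout this section, $\delta<D$ and A3–A4 hold. We construct problems on which $x_k^*$ leaves a fixed neighborhood of $\mathcal M$ infinitely often.

### 4.1. A Deterministic Function with Added Noise

Since $\delta<D$, we can choose the origin and a unit vector $e$ so that $0$ and $\delta e$ are interior points of $\mathbb X$. For $j\ge J$, define the centers, *wells*, and *targets*
$$\theta_j=-2^{-j}e,\qquad W_j=\overline B(\theta_j,8^{-j}),\qquad T_j=B\big((\delta-3\cdot2^{-j-1})e,\ 2^{-j-2}\big).$$
Take $J\ge1$ so large that all wells lie in $\mathbb X\cap B(0,\min\{\delta/8,1/2\})$ and all targets lie in $\mathbb X\setminus B(0,\delta/2)$. The targets are pairwise disjoint. Put $Q=\mathbb X\cap B(0,3\delta/4)$, and fix one further ball $T_0\subset Q\setminus B(0,\delta/2)$.

Let $K$ be the segment from $\theta_J$ to $0$ if $d\ge2$, and let $K=\{0\}\cup\{\theta_j:j\ge J\}$ if $d=1$. The objective is
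$$H(x)=\operatorname{dist}(x,W)+\|x\|^4,\qquad W=K\cup\bigcup_{j\ge J}W_j.\tag{10}$$
It is Lipschitz on $\mathbb X$, and it does not depend on the sample sizes, radii, weights, or surrogate.

Fix $\sigma>2\max_{\mathbb X}H$ and $q\in(0,1/2]$. Each simulation draws an independent variable $\zeta$. This variable takes the *low* value $-\sigma$ with probability $1-q$ and the *high* value $\sigma(1-q)/q$ with probability $q$. We consider two problems, both of which satisfy A1 and A2:
$$\text{Problem I: }\ h(x)=H(x)+\zeta\,\mathbf 1\{\|x\|\ge\delta/2\},\qquad\text{Problem II: }\ h(x)=H(x)+\zeta.$$
We treat three settings together:

(a) Problem I, with $N_kr_k^d=O(\ln(1/r_k))$ and arbitrary weights.

(b) Problem I, with $N_kr_k^d=O(\ln k)$ and $\alpha_k\le1/2$ for all large $k$.

(c) Problem II, with $N_kr_k^d=O(\ln(1/r_k))$, $\alpha_k\equiv1$, and $n_kr_k^{d+2}/\ln n_k\to\infty$.

The first lemma locates the local minimizers and shows that averaging hides the narrow wells.

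**Lemma 3.** *We have $\mathcal M\subset W$, and $\mathcal M=\{0\}$ if $d\ge2$. If $B(v,r)$ meets no well of radius at least $r/24$, then it contains a ball of radius $r/24$ on which $H\ge r/24$.*

**Proof.** From $x\in\mathbb X\setminus W$, move toward a nearest point of $W$. The first term of (10) falls at unit rate. The second term changes at rate at most $1/2$ if $\|x\|\le1/2$, and it falls if $\|x\|>1/2$. Hence $x\notin\mathcal M$.

Let $d\ge2$. From a nonzero point of $K$, the objective falls along $K$ toward $0$. From a point of $W_j\setminus K$, it falls toward the point of $W_j$ nearest to $0$, which belongs to $K$. Hence $\mathcal M=\{0\}$.

For the last claim, we first find a ball $B(z,r/8)\subset B(v,r)\setminus K$. If $d\ge2$, obtain $z$ by moving $v$ a distance $r/2$ directly away from the line through $K$. If $d=1$, identify $e$ with $1$. Then $B(v,r)$ contains either an interval of length $r$ in $(0,\infty)$, or an interval $(-b,-b+r/2)$ with $b\ge r$. The latter lies in $(-b,-b/2)$ and so holds at most one point of $K$. Either way, an open subinterval of length $r/4$ avoids $K$.

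Suppose that a point of $B(z,r/24)$ is at distance less than $r/24$ from some $w\in W$. Then $w\in B(z,r/12)\subset B(v,r)$, so $w$ lies in $K$ or in a well of radius less than $r/24$. In both cases $K$ meets $B(z,r/8)$, which is a contradiction. □

### 4.2. Two Sampling Estimates

We realize the sampling by rejection, a device related to the coupling of Haghtalab et al. (2021). Let $(U_i,\zeta_i)$, $i\ge1$, be i.i.d. pairs, with $U_i$ uniform on $\mathbb X$ and independent of $\zeta_i$. Iteration $k$ reads further along this sequence, accepting the points that lie in $P_{k-1}$, until it has accepted $N_k$ of them. Let $I_k$ be the last index read, and fix an integer $\Gamma>\operatorname{Vol}(\mathbb X)/\omega$. We call the parameters *dense* if $n_kr_k^d/\ln n_k\to\infty$.

Our goal is to show that the event
$$E=\Big\{\limsup_{k\to\infty}\|x_k^*\|<\delta/4\Big\}$$
has probability zero. On $E$ we have $Q\subset P_k$ for all large $k$, so all but finitely many of the $U_i$ in $Q$ are accepted. In particular, the common set of positive volume that Fan and Hu anticipated is present on $E$.

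**Lemma 4.** *W.p.1, $n_k\le I_k\le\Gamma n_k$ for all large $k$. If the parameters are dense, there are $c_2,c_3>0$ such that the following holds for each $\eta\in(0,1]$. W.p.1 on $E$, for all large $k$, every ball of radius $\eta r_k$ contained in $Q$ holds between $c_2\eta^dn_kr_k^d$ and $c_3\eta^dn_kr_k^d$ points of $V_k$.*

**Proof.** Each $U_i$ is accepted with conditional probability at least $\omega/\operatorname{Vol}(\mathbb X)$. The strong law for bounded martingale differences gives the first claim.

For the second, use a grid of side $\eta r_k/(2\sqrt d)$. Each ball in question contains a cell and is covered by a number of cells that is bounded in terms of $d$. Apply Chernoff's lower bound to the cell counts of $U_1,\dots,U_{n_k}$, and the upper bound to those of $U_1,\dots,U_{\Gamma n_k}$. The total failure probability is $O(r_k^{-d})e^{-c\eta^dn_kr_k^d}$ for some $c>0$, which is summable for dense parameters. The finitely many rejected points of $Q$ are absorbed by decreasing $c_2$. □

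Given a sample of points marked low or high, call one of its points $y$ *clean* for a ball $T$ and a radius $r$ if $B(y,r)\subset T$ and every point of the sample in $B(y,r)$ is low. The next lemma shows that a small batch that reaches $T$ at all has a fixed chance of containing a clean point.

**Lemma 5.** *For each $A>0$, there are $q_0,r_0>0$ with the following property. Let $q\le q_0$, $r\le r_0$, and $Nr^d\le A\ln(1/r)$. Let $P$ be a set of finite volume at least $\omega$ that contains a ball $T$ of radius at least $\sqrt r$. Then a sample of $N$ independent uniform points of $P$, each independently high with probability $q$, contains a clean point with probability at least*
$$2^{-d-4}\min\{1,N\operatorname{Vol}(T)/\operatorname{Vol}(P)\}.$$

**Proof.** Let $\kappa$ be the volume of the unit ball, and put
$$\rho=\frac{\operatorname{Vol}(T)}{\operatorname{Vol}(P)},\qquad b=\frac{\kappa r^d}{\operatorname{Vol}(P)},\qquad a=2^{-d}(1-q)\rho,\qquad\psi=(1-qb)^{N-1}.$$
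Then $b/\rho\le r^{d/2}$. With $q_0=\min\{1/2,d\omega/(16\kappa A)\}$, we also have $\psi\ge e^{-2qbN}\ge r^{d/8}$.

Let $Y$ count the clean points in the ball concentric with $T$ and of half its radius. For $r\le1/4$, we have $\mathbb EY=Na\psi$. Separate the pairs of points at distance at least $2r$ from the closer pairs. This gives
$$\begin{aligned}\mathbb E[Y(Y-1)]&\le N(N-1)\big[a^2(1-2qb)^{N-2}+2^dab\big]\\&\le(\mathbb EY)^2\big[(1-qb)^{-2}+2^{2d+1}r^{d/4}\big]\le3(\mathbb EY)^2\end{aligned}$$
for small $r$. By the Cauchy–Schwarz inequality,
$$\mathbb P(Y>0)\ge\frac{\mathbb EY}{1+3\mathbb EY}\ge\frac14\min\{1,\mathbb EY\}.$$
If $Nb\le1$, then $\psi\ge1/2$ and $\mathbb EY\ge2^{-d-2}N\rho$. If $Nb>1$, then $\mathbb EY\ge2^{-d-1}(\rho/b)\psi\ge2^{-d-1}r^{-3d/8}\ge1$ for small $r$. □

### 4.3. Nonconvergence of SPAS

Put $\epsilon_0=(\sigma/2-\max_{\mathbb X}H)/2>0$. We say that iteration $k$ has a *false alarm* if $\tilde H_k(v)\le-\epsilon_0$ for some $v\in V_k\cap P_{k-1}$. Let $\bar H_k(v)\ge0$ denote the right side of (2) with $H$ in place of $h$.

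**Lemma 6.** *In each of the settings (a)–(c), the following hold w.p.1 on $E$. We have $s_k\to0$, and*
$$\tilde H_k(v)=\bar H_k(v)+o(r_k)\quad\text{uniformly over }v\in V_k\text{ with }\|v\|\le\delta/3.\tag{11}$$
*Moreover, there are only finitely many false alarms.*

**Proof.** The sampled points become dense in $Q$. Hence $s_k\to0$, and $\|v_k\|\le\delta/3$ for large $k$.

In Problem I, the error in (11) vanishes once $r_k<\delta/6$. In setting (c), the parameters are dense. By Lemma 1 for $P_0$ and Lemma 4, the balls involved eventually hold at least $m=c_2c_0^dn_kr_k^d$ points. For fixed $\eta>0$, apply Proposition 1 with $\epsilon=\eta r_k$. The bound is $O(r_k^{-d-2})e^{-c\eta^2n_kr_k^{d+2}}$ for some $c>0$, which is eventually below $n_k^{-2}$. The Borel–Cantelli lemma gives (11).

Finally, (5) and (11) give $\min_{V_k\cap P_{k-1}}\tilde H_k\ge\bar H_k(v_k)-o(1)\ge-o(1)$. □

The main step shows that, when the past has substantial weight, the promising area uncovers each target all at once.

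**Proposition 2.** *In setting (a) or (c), suppose that the parameters are dense and $\alpha_k>1/2$ for all large $k$. Then, w.p.1 on $E$, there are integers $j_k\to\infty$ such that, for all large $k$,*
$$8^{-j_k}\ge r_k/24,\qquad T_i\subset P_k\ \ (J\le i\le j_k),\qquad T_i\cap P_k=\varnothing\ \ (i>j_k).$$

**Proof.** Work on $E$ with $k$ large. We first bound the selected estimate. Let $j$ be the largest index with $8^{-j}\ge2r_k$. By Lemma 4, $B(\theta_j,r_k)$ contains a point $v\in V_k\cap P_{k-1}$. Since $B(v,r_k)\subset W_j$ and $8^{-j}<16r_k$,
$$\bar H_k(v)\le(2\cdot2^{-j})^4=O(r_k^{4/3}).$$
By (5) and (11), $\bar H_k(v_k)\le o(r_k)+L_2s_k$. Hence $\|v_k\|^4\le\bar H_k(v_k)+L_1r_k\to0$, so $v_k\to0$ and $x_k^*\to0$. The origin is interior to $Q$, so Lemma 4 with $\eta=1,1/2,1/3,\dots$ now gives $s_k=o(r_k)$. Therefore
$$\bar H_k(v_k)=o(r_k).\tag{12}$$

Next we locate $x_k^*$. Suppose that $B(v_k,r_k)$ meets no well of radius at least $r_k/24$. By Lemmas 3 and 4, a fraction at least $24^{-d}c_2/c_3$ of its sampled points have $H\ge r_k/24$. As $H\ge0$ and $\alpha_k>1/2$, this contradicts (12) for large $k$. So $B(v_k,r_k)$ meets a well $W_{j_k}$ with $8^{-j_k}\ge r_k/24$. Since $v_k\to0$, we have $j_k\to\infty$. It follows that
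$$\|x_k^*-\theta_{j_k}\|\le8^{-j_k}+2r_k=o(2^{-j_k}),\qquad\sqrt{r_k}=o(2^{-j_k}).\tag{13}$$

It remains to locate the rim of $P_k$. For any unit vector $u$, Lemma 4 gives a sampled point $v\in B(x_k^*+\sqrt{r_k}\,u,\,r_k)$. The angle between $v-x_k^*$ and $u$ has cosine at least $\sqrt{1-r_k}$. If $x_k^*+\tau u\in P_k$ with $\tau\ge0$, then (3) gives
$$\tau\sqrt{1-r_k}\le\delta+(\sqrt{r_k}+r_k)/2,$$
so $\tau\le\delta+\sqrt{r_k}$ for large $k$. Together with (13), this shows that, for $j=j_k$,
$$\mathbb X\cap B(\theta_j,\delta-2^{-j-3})\ \subset\ P_k\ \subset\ B(\theta_j,\delta+2^{-j-3}).$$
The distance from $\theta_j$ to a point of $T_i$ lies strictly between $\delta+2^{-j}-\frac74\,2^{-i}$ and $\delta+2^{-j}-\frac54\,2^{-i}$. It is thus less than $\delta-2^{-j-2}$ if $i\le j$, and greater than $\delta+2^{-j-3}$ if $i>j$. □

We now prove the main result. We use Lévy's form of the Borel–Cantelli lemma (see Shiryaev 1996): up to a null set, events $G_k\in\mathcal F_k$ occur infinitely often exactly when $\sum_k\mathbb P(G_k\mid\mathcal F_{k-1})=\infty$.

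**Theorem 2.** *Let $\delta<D$ and assume A3–A4. In each of the settings (a)–(c), there is $q_1>0$, not depending on the surrogate, such that for all $q\in(0,q_1]$,*
$$\mathbb P\Big(\limsup_{k\to\infty}\operatorname{dist}(x_k^*,\mathcal M)\ge\delta/8\Big)=1.$$

**Proof.** Since $\mathcal M\subset B(0,\delta/8)$, it suffices to prove $\mathbb P(E)=0$. By Lemma 6, this follows if there are infinitely many false alarms w.p.1 on $E$. We distinguish three cases according to the deterministic parameters. Cleanliness at iteration $k$ always refers to the radius $r_k$.

*Case* 1: *The parameters are not dense.* Then $n_kr_k^d=O(\ln n_k)$ along a subsequence, to which we restrict $k$. For large $k$, this gives $\ln n_k\le2d\ln(1/r_k)$, and hence $\Gamma n_kr_k^d=O(\ln(1/r_k))$. For small $q$ and large $k$, Lemma 5 shows that the sample $U_1,\dots,U_{\Gamma n_k}$ has a point clean for $T_0$ with probability at least $2^{-d-4}$.

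Let $G_k$ be the event that this sample has such a point with index in $(n_k/2,n_k]$. By exchangeability, $\mathbb P(G_k)\ge2^{-d-5}/\Gamma$. So the event that infinitely many $G_k$ occur has positive probability. It is invariant under finite permutations of the pairs $(U_i,\zeta_i)$, and the Hewitt–Savage zero–one law gives it probability one.

On $E\cap G_k$ with $k$ large, the clean point belongs to $V_k\cap P_{k-1}$, and $V_k\subset\{U_1,\dots,U_{\Gamma n_k}\}$ by Lemma 4. Every observation in its ball is then at most $\max H-\sigma$. This is a false alarm.

*Case* 2: *The parameters are dense, and $\alpha_k\le1/2$ infinitely often.* We are in setting (a) or (b). Let $G_k$ be the event that $\Lambda_k$ has a point clean for $T_0$. Suppose that $T_0\subset P_{k-1}$, as happens eventually on $E$.

In setting (a), Lemma 5 bounds $\mathbb P(G_k\mid\mathcal F_{k-1})$ below by a positive constant when $q$ is small. In setting (b), the first point of the batch is clean with conditional probability at least
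$$c\exp(-2q\kappa N_kr_k^d/\omega)\ge c/k$$
for some $c>0$, when $q$ is small and $k$ is large. In both settings, Lévy's lemma shows that, w.p.1 on $E$, the event $G_k$ occurs for infinitely many $k$ with $\alpha_k\le1/2$.

At the clean point, the fresh noise average is $-\sigma$. The pooled noise average is $o(1)$ by Lemma 4 and Proposition 1, because (6) with $m=c_2n_kr_k^d$ is summable. The estimate is therefore at most $\max H-\sigma/2+o(1)$, which is eventually a false alarm.

*Case* 3: *The parameters are dense, and $\alpha_k>1/2$ for all large $k$.* We are in setting (a) or (c), so Proposition 2 applies. Call a target $T_i$, $i\ge J$, *exposed* at iteration $k$ if it lies in $P_{k-1}$, contains no point of $V_{k-1}$, and has radius at least $\sqrt{r_k}$. The set of exposed targets is determined by $\mathcal F_{k-1}$.

Let $A_k$ be the event that $\Lambda_k$ meets an exposed target. Let $G_k$ be the event that $\Lambda_k$ has a point clean for an exposed target. The total volume of the exposed targets is at most twice that of the largest one. Applying Lemma 5 to the largest one gives, for small $q$ and large $k$,
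$$\mathbb P(G_k\mid\mathcal F_{k-1})\ge2^{-d-5}\,\mathbb P(A_k\mid\mathcal F_{k-1}).\tag{14}$$

We claim that $A_k$ occurs infinitely often w.p.1 on $E$. Since $j_k\to\infty$, each target lies in $P_k$ for all large $k$ and is therefore sampled eventually. Let $k(i)$ be the first iteration that samples $T_i$. The targets are disjoint and each $V_k$ is finite, so $k(i)\to\infty$.

Take $i$ large and $k=k(i)$. Since $T_i$ meets $P_{k-1}$, Proposition 2 forces $i\le j_{k-1}$ and $T_i\subset P_{k-1}$. By A4, the radius of $T_i$ satisfies
$$2^{-i-2}\ge\tfrac14(r_{k-1}/24)^{1/3}\ge\sqrt{r_k}.$$
Thus $T_i$ is exposed at iteration $k$, which proves the claim.

By (14) and two applications of Lévy's lemma, $G_k$ also occurs infinitely often w.p.1 on $E$. On $G_k$, the ball around the clean point contains no earlier sample. Both averages in (2) are then at most $\max H-\sigma$, which is a false alarm. □

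### 4.4. The Resulting Thresholds

Fix a surrogate rule that satisfies A3 for all data. Call a choice of parameters *consistent* if $\operatorname{dist}(x_k^*,\mathcal M)\to0$ w.p.1 on every problem satisfying A1 and A2.

**Corollary 1.** *Let $\delta<D$, and consider only radii that satisfy A4.*

(i) *Let $N_k=\Theta(k^t)$ and $r_k=\Theta(k^{-p/d})$, with $t\ge0$ and $p>0$. For any weights, the parameters are consistent if and only if $p<t$.*

(ii) *Let $N_k$ be nondecreasing. Consistent radii and weights exist if and only if $N_k\to\infty$.*

(iii) *Let $N_k$ be nondecreasing and $\alpha_k\to0$. Consistent radii exist if $N_k/\ln k\to\infty$, and none exist if $N_k=O(\ln k)$.*

**Proof.** The negative statements follow from Theorem 2, in setting (a) for parts (i) and (ii) and in setting (b) for part (iii).

Sufficiency in (i) follows from Theorem 1(i). For (ii), take $\alpha_k\to1$ and $r_k=1/\lceil N_k^{1/(2d)}\rceil$, and apply Theorem 1(ii). For (iii), the bound $n_k\le kN_k$ gives $N_k/\ln n_k\to\infty$. Take $r_k^d=(\inf_{l\ge k}N_l/\ln n_l)^{-1/2}$ for $k\ge2$, and apply Theorem 1(i). □

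## 5. Conclusions and Future Research

For surrogates with limited undershoot and a margin smaller than the diameter of the domain, the condition $p<t$ of Fan and Hu cannot be weakened. Past observations can be used without discounting. Doing so lowers the smallest workable sample size from faster than logarithmic growth to arbitrarily slow growth. It does not change the polynomial threshold, and it does not permit a constant sample size. A common core of the promising areas is not enough, because newly uncovered parts of the rim have no history to draw on.

Several questions remain. Theorem 2 rules out almost sure convergence, but it does not say how often the excursions occur or whether convergence in probability survives. The objective (10) is not convex, and convex problems may need fewer samples. The lower bound for arbitrary weights uses noise that vanishes near the optimum; for i.i.d. additive noise, we have proved failure only in setting (c).

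Finally, our results do not cover interpolants that violate A3, such as unclipped radial basis functions. Some restriction on the surrogate is needed for the question to be about SPAS at all, since an unrestricted interpolant can place its minimum at any unsampled point of the promising area.
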